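# WHEN DOES THE LEAST DISAGREE METRIC RANK SAMPLES BY FLIP PROBABILITY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The least disagree metric (LDM) is used as an uncertainty score on the grounds that a sample with smaller LDM is flipped more often by random noise on the weights. This has been proved only for Gaussian noise and uniform data on a disk. This paper asks when *any* noise makes it true for linear classifiers on $\mathbb R^d$. One noise works for all classifiers exactly when the data are angular Gaussian and the noise is unbounded and elliptical with the dual shape. If the noise may depend on the classifier, the least factor by which it misranks samples near the decision boundary equals the distance of an explicit norm from the subspaces of $L_0$. This factor is always $1$ for $d\le4$ and can exceed $1$ for every $d\ge5$. It is at most $\sqrt{d-1}$ and can be as large as $(e^{-\gamma/2}-o(1))\sqrt d$, where $\gamma$ is Euler's constant. With three or more classes, every noise with a density misranks by an unbounded factor.

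## 1 INTRODUCTION

The LDM of a sample is the least probability mass on which a classifier must change in order to change its prediction for that sample. The paper *Least Disagree Metric-Based Active Learning* (Anonymous, n.d.) interprets it through an equivalence: one sample has smaller LDM than another exactly when a random perturbation of the weights flips it more often. Proposition 7 of that paper proves this for linear classifiers, Gaussian noise and the uniform distribution on a disk. Cho et al. (2024) also justify it in two dimensions and support it by experiments.

The two sides of the equivalence have very different costs. The LDM is an infimum over all hypotheses, whereas a flip probability is estimated by counting votes. If a suitable noise always made the two rankings agree, then LDM sampling would be a form of query-by-committee (Seung et al., 1992). We determine when such a noise exists, without restricting its distribution. The contributions are the following:

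1. We classify the pairs of data and noise distributions for which the equivalence holds at every classifier, in every dimension. For data with a continuous positive density in $d\ge3$, first-order agreement near the decision boundary already forces the same classification.
2. We give an exact formula for the best ranking attainable when the noise is adapted to the classifier. It shows a transition between dimensions four and five.
3. We evaluate this formula for the cube, including the sharp asymptotic constant. We also show that the equivalence fails by an unbounded factor with three or more classes.

## 2 LDM AND FLIP PROBABILITY

This section defines the two scores and a measure of how far their rankings differ. Until Section 4.3 the task is binary.

### 2.1 DEFINITION OF FLIP PROBABILITY

Let $d\ge2$, let the instance space be $\mathbb R^d\setminus\{0\}$, and let $X$ be a random instance. For $w\neq0$, put $h_w(x)=\operatorname{sgn}(w\cdot x)$, with $\operatorname{sgn}0=0$. We write $|\cdot|$ for the Euclidean norm.

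**Assumption 1.** $\mathbb P[v\cdot X=0]=0$ for every $v\ne0$.

For $x\notin w^\perp$, the disagree metric and the LDM are
$$\rho(v,w)=\mathbb P[h_v(X)\ne h_w(X)],\qquad L(w,x)=\inf\{\rho(v,w):h_v(x)\ne h_w(x)\}.$$

**Definition 1.** A *noise* is any random vector $Z$ in $\mathbb R^d$. Its **flip probability** at scale $\sigma>0$ is
$$p_\sigma(w,x)=\mathbb P[h_{w+\sigma Z}(x)\ne h_w(x)].$$

The equivalence in question is
$$L(w,x_1)<L(w,x_2)\iff p_\sigma(w,x_1)>p_\sigma(w,x_2)\qquad\text{for all }x_1,x_2\notin w^\perp. \tag{1}$$

A simple example shows that it can fail. Let $X=(1,Y)$, where $Y$ has $d-1\ge2$ independent standard Cauchy coordinates, and let $w=e_1$. Since $b\cdot Y$ is Cauchy with scale $\|b\|_1$,
$$L(w,(1,y))=\tfrac1\pi\operatorname{arccot}\|y\|_\infty .$$
Under standard Gaussian noise, the flip probability is an increasing function of $|y|$. Thus, for $0<t<t'<t\sqrt{d-1}$, the sample with $y=(t',0,\dots,0)$ has smaller LDM than the sample with $y=(t,\dots,t)$, yet it is flipped less often.

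### 2.2 DISTORTION NEAR THE DECISION BOUNDARY

An active learner with a large pool queries samples of small LDM, and it may tolerate an approximate ranking. The next definition relaxes (1) in both respects.

**Definition 2.** The **distortion** $\kappa(w,Z)\in[1,\infty]$ is the infimum of the $\kappa\ge1$ for which there is $\varepsilon>0$ such that
$$\kappa L(w,x_1)<L(w,x_2)<\varepsilon\ \Longrightarrow\ p_\sigma(w,x_1)>p_\sigma(w,x_2) \tag{2}$$
for all $0<\sigma<\varepsilon$ and all $x_1,x_2\notin w^\perp$.

We study distortion under the following assumption, which implies Assumption 1.

**Assumption 2.** We have $d\ge3$, and $\pm X/|X|$, with an independent fair sign, has a continuous positive density $f$ on $S^{d-1}$.

For unit $w$, let $S_w=S^{d-1}\cap w^\perp$. The *boundary norm* $\|\cdot\|_w$ is the norm on $w^\perp$ whose unit ball is the zonoid
$$K_w=\Big\{\int_{S_w}g(\theta)\,\theta f(\theta)\,d\theta:\ |g|\le1\Big\}.$$
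It describes the LDM near the boundary. As shown in Appendix B.1, for $u\in w^\perp$,
$$L(w,u+tw)=(1+o(1))\frac{|t|}{\|u\|_w}\qquad\text{uniformly as }L(w,u+tw)\to0. \tag{3}$$

## 3 ONE NOISE FOR ALL CLASSIFIERS

This section treats a noise that may depend on the data distribution but not on $w$. Since $p_\sigma(w,x)=p_1(w/\sigma,x)$, requiring (1) for all $w$ at one scale is the same as requiring it at all scales.

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

*(a) The equivalence (1) holds for every $w\neq0$.*

*(b) There is an invertible matrix $A$ such that the line through $AX$ is uniformly distributed, and $A^{-\mathsf T}Z$ is rotation invariant and unbounded.*

The proof is in Appendix A. The condition on $X$ says that its direction is, up to sign, that of a centered Gaussian vector. This is the angular Gaussian law. If the first coordinate of $X$ is a constant bias feature, the condition says that the remaining coordinates have an elliptical Cauchy law (see Kent, 2022).

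Looking only at the samples closest to the boundary admits no further examples, as we prove in Appendix B.

**Theorem 2.** *Under Assumption 2, $\kappa(w,Z)=1$ for every unit $w$ if and only if (b) holds.*

Both proofs first show that the LDM must rank samples as a margin $|w\cdot x|/N(x)$ does, for a single norm $N$. Orthogonality in the dual norm then turns out to be the relation $\rho=1/2$. This relation is symmetric, which for $d\ge3$ forces $N$ to be Euclidean.

## 4 NOISE ADAPTED TO THE CLASSIFIER

This section lets the noise depend on $w$ as well, and studies
$$\kappa^*(w)=\inf_Z\kappa(w,Z).$$

### 4.1 OPTIMAL DISTORTION

For a finite-dimensional normed space $E$, let $\Delta(E)$ be the infimum of the $\kappa$ for which some random vector $\Theta$ satisfies
$$\|u\|\le\exp\mathbb E\log|\Theta\cdot u|\le\kappa\|u\|\qquad\text{for all }u\ne0, \tag{4}$$
with absolutely convergent expectations. Condition (4) with $\kappa=1$ is what Kalton et al. (2007) call *embedding in $L_0$*. Thus $\Delta(E)$ is the distance of $E$ from the subspaces of $L_0$.

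**Theorem 3.** *Under Assumption 2, for every unit $w$,*
$$\kappa^*(w)=\Delta\big(w^\perp,\|\cdot\|_w\big).$$
*The infimum is approached by symmetric $r$-stable noises with $r\to0$.*

The proof is in Appendix C.

### 4.2 EFFECT OF DIMENSION

The example in Section 2.1 suggests the cube as a difficult boundary norm. Appendix D determines its distance from $L_0$.

**Theorem 4.** *As $n\to\infty$, $\Delta(\ell_\infty^n)=(e^{-\gamma/2}+o(1))\sqrt n$, where $\gamma$ is Euler's constant.*

**Corollary 5.** *Consider distributions satisfying Assumption 2.*

1. *If $d\le4$, then $\kappa^*(w)=1$ for every distribution and every $w$.*
2. *For each $d\ge5$, there are a distribution and a $w$ with $\kappa^*(w)>1$.*
3. *Some Gaussian noise always has $\kappa(w,Z)\le\sqrt{d-1}$. There are distributions and classifiers with $\kappa^*(w)\ge(e^{-\gamma/2}-o(1))\sqrt d$.*

Since $e^{-\gamma/2}\approx0.749$, allowing arbitrary noise improves the worst case for well-chosen Gaussian noise by at most about a quarter in high dimension.

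### 4.3 THREE OR MORE CLASSES

For a matrix $W$ with rows $w_1,\dots,w_C$, let $h_W(x)=\arg\max_c w_c\cdot x$, with ties going to the smallest index. Define the LDM, flip probability and distortion as before, using samples at which the maximum is unique.

**Proposition 6.** *Let $C\ge3$, let the rows of $W$ be linearly independent, and let $X/|X|$ have a continuous positive density. Then $\kappa(W,Z)=\infty$ for every random matrix $Z$ with a density.*

This includes uniform data with Gaussian noise. Corollary 5 and Proposition 6 are proved in Appendix E.

## 5 RELATED WORK

*LDM.* The closest results are the planar cases of (1) in Anonymous (n.d.) and Cho et al. (2024). The consistency theorems in those papers concern the minimum of $\rho$ over sampled hypotheses, and our results do not affect them. Approximating $\rho$ locally by a norm, as in (3), is the idea behind the analysis of smooth problems by Friedman (2009).

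*Depth and projective metrics.* On the hyperplane $\{y:w\cdot y=1\}$, the LDM is the Tukey depth with respect to $X/(w\cdot X)$. This projective view of double wedges is familiar from regression depth (Amenta et al., 2000). The metric $\rho$ is an instance of Busemann's construction of projective metrics, and our use of poles follows the tradition of characterizing classical geometries by perpendicularity (Busemann, 1955).

*Sections of star bodies.* Myroshnychenko et al. (2016) prove that a bounded even function on the sphere is constant almost everywhere if it is isotropic on almost every equator. Their Euclidean structure is given in advance. Theorem 2 has to produce one, knowing only that each $K_w$ is a dilate of a section of one unknown body.

*Versions of random variables.* Eaton (1981) asked which functions $N$ allow $Z\cdot u\overset d=N(u)\xi$ for all $u$. Koldobsky (2009) proved that such an $N$ must embed in $L_0$. The lower bound in Theorem 3 extends this to approximate stochastic ordering, and the upper bound shows that the extension is tight. The transition in Corollary 5 comes from the one found for $L_0$ by Kalton et al. (2007).

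*Distance of the cube.* Schneider (2001) found the best approximation of the cross-polytope by zonoids. Equivalently, the distance of $\ell_\infty^n$ from subspaces of $L_1$ is asymptotic to $\sqrt{2n/\pi}\approx0.798\sqrt n$. Theorem 4 gives the constant for the larger class $L_0$. Its proof uses an extremal property of the arcsine law, in the spirit of the moment inequalities of Baernstein et al. (2011).

## 6 CONCLUSION

For binary linear classifiers, one noise reproduces the LDM ranking at all classifiers only for angular Gaussian data. Adapting the noise reproduces it near the boundary to any accuracy up to dimension four, and can miss it by a factor of order $\sqrt d$ in high dimension. The LDM therefore contains information that counting flips does not recover.

Distortion is a worst case over pairs of samples, and we make no claim about label complexity. We also leave open whether the cube is asymptotically the worst boundary norm. The worst-case constant lies between $e^{-\gamma/2}$ and $1$.

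## REFERENCES

N. Amenta, M. Bern, D. Eppstein, and S.-H. Teng. Regression depth and center points. *Discrete Comput. Geom.*, 23, 2000.

Anonymous. Least disagree metric-based active learning. Manuscript under double-blind review, n.d.

A. Baernstein, R. Laugesen, and I. Pritsker. Moment inequalities for equilibrium measures in the plane. *Pure Appl. Math. Q.*, 7, 2011.

H. Busemann. *The Geometry of Geodesics*. Academic Press, 1955.

S. J. Cho, G. Kim, J. Lee, J. Shin, and C. D. Yoo. Querying easily flip-flopped samples for deep active learning. In *ICLR*, 2024.

M. Eaton. On the projections of isotropic distributions. *Ann. Statist.*, 9, 1981.

E. Friedman. Active learning for smooth problems. In *COLT*, 2009.

H. Groemer. *Geometric Applications of Fourier Series and Spherical Harmonics*. Cambridge University Press, 1996.

R. C. James. Inner products in normed linear spaces. *Bull. Amer. Math. Soc.*, 53, 1947.

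N. J. Kalton, A. Koldobsky, V. Yaskin, and M. Yaskina. The geometry of $L_0$. *Canad. J. Math.*, 59, 2007.

J. T. Kent. Directional distributions and the half-angle principle. arXiv:2202.06611, 2022.

A. Koldobsky. Positive definite functions and multidimensional versions of random variables. arXiv:0903.1433, 2009.

S. Myroshnychenko, D. Ryabogin, and C. Saroglou. Star bodies with completely symmetric sections. arXiv:1611.09443, 2016.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.*, 2015.

E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

R. Schneider. On the Busemann area in Minkowski spaces. *Beiträge Algebra Geom.*, 42, 2001.

H. S. Seung, M. Opper, and H. Sompolinsky. Query by committee. In *COLT*, 1992.

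## A PROOF OF THEOREM 1

### A.1 BASIC FACTS AND POLES

Assumption 1 gives the following facts.

**(F1)** The function $\rho$ is continuous on pairs of nonzero vectors and invariant under positive scalings, and $\rho(-v,w)=1-\rho(v,w)$.

**(F2)** If $a,b,c\neq0$ and $b$ is a nonnegative combination of $a$ and $c$, then $\rho(a,c)=\rho(a,b)+\rho(b,c)$. Indeed, $h_b$ agrees with $h_a$ and $h_c$ wherever these agree.

**(F3)** By (F2), $L(w,x)=\min\{\rho(v,w):v\in x^\perp,\ |v|=1\}$. This extends $L$ continuously to all $w,x\ne0$, with value $0$ when $w\cdot x=0$. It is invariant under nonzero scalings of $w$ and of $x$.

**(F4)** If $w\cdot y_1=w\cdot y_2=1$ and $y\in[y_1,y_2]$, then $L(w,y)\ge\min_iL(w,y_i)$. Indeed, a hypothesis that flips $y$ flips an endpoint.

Call $a$ a *pole* of $x$ if $a\cdot x=1$ and $\rho(a,v)=1/2$ for all nonzero $v\in x^\perp$.

**Lemma 7.** *Suppose that $\rho(v,w)>0$ for all linearly independent $v,w$. Then each $x$ has at most one pole. Suppose also that $d\ge3$, and that $N$ is a norm such that every subgradient of $N$ at every $x$ with $N(x)=1$ is a pole of $x$. Then $N$ is Euclidean.*

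*Proof.* Let $a\ne a'$ be poles of $x$. They are linearly independent, and $v=a-a'\in x^\perp$. By (F2), $\rho(v,a')=\rho(v,a)+\rho(a,a')$. Hence $\rho(a,a')=0$, a contradiction.

Let $N^*$ be the dual norm. Write $a\perp_B v$ if $N^*(a+tv)\ge N^*(a)$ for all real $t$. In dimension at least three, this relation (Birkhoff orthogonality) is symmetric only for Euclidean norms (James, 1947). It therefore suffices to prove, for $N^*(a)=1$ and $v\ne0$, that
$$a\perp_Bv\iff\rho(a,v)=1/2.$$

If $a\perp_Bv$, the Hahn–Banach theorem gives $x$ with $N(x)=a\cdot x=1$ and $v\cdot x=0$. Then $a$ is a subgradient at $x$, so $\rho(a,v)=1/2$.

Conversely, let $\rho(a,v)=1/2$, and take any $x$ with $N(x)=a\cdot x=1$. Write $v=v_0+ta$ with $v_0\in x^\perp$. We may assume $t\ge0$, and $v_0\neq0$ because $\rho(a,a)=0$. If $t>0$, then (F2) gives $\rho(a,v)=\rho(a,v_0)-\rho(v,v_0)<1/2$. Thus $v\cdot x=0$, and $a\perp_Bv$. ∎

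### A.2 SUFFICIENCY

The substitution $x\mapsto Ax$, $w\mapsto A^{-\mathsf T}w$ preserves predictions, so assume $A=I$. Then $\rho$ is the angle divided by $\pi$, and
$$L(w,x)=\frac1\pi\arcsin\frac{|w\cdot x|}{|w||x|},\qquad p_\sigma(w,x)=\mathbb P\Big[Z_1\ge\frac{|w\cdot x|}{\sigma|x|}\Big].$$
Given $|Z|=r>0$, the coordinate $Z_1$ has a positive density on $(-r,r)$. Since $Z$ is unbounded, the tail of $Z_1$ is strictly decreasing. This proves (1).

### A.3 NECESSITY

Assume (a), and put $q(y)=\mathbb P[-Z\cdot y\ge1]$. Then $p_\sigma(w,x)=q(\sigma x/(w\cdot x))$, and $q(y)\to0$ as $y\to0$. By (1), two samples have equal LDM exactly when they have equal flip probability.

**Step 1: $\rho$ is positive on linearly independent pairs.** First, $Z$ is not almost surely zero. Otherwise $L(w,\cdot)$ would be constant off $w^\perp$, and hence zero by continuity. But $y=\mathbb E[h_w(X)X/|X|]$ satisfies $v\cdot y>0$ whenever $\rho(v,w)=0$, so $L(w,y)>0$ by (F3).

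Suppose that $v,w$ are independent and $\rho(v,w)=0$. Put $w_t=(1-t)w+tv$ for $t\in[0,1]$, and $O=\{y:v\cdot y<0<w\cdot y\}$. By (F2), $L(w_t,y)=0$ on $O$.

Fix $y\in O$ and $s\ne0$. Choose $t_0$ with $w_{t_0}\cdot y=0$, and $y'\in O$ with $w_{t_0}\cdot y'\ne0$. For $t\neq t_0$ near $t_0$, apply (1) with $\sigma=1$ to the weight $w_t/(s\,w_t\cdot y)$. This gives
$$q(sy)=q\Big(s\,\frac{w_t\cdot y}{w_t\cdot y'}\,y'\Big)\longrightarrow0\qquad(t\to t_0).$$
So $q(sy)=0$ for all $s\ne0$, that is, $Z\cdot y=0$ almost surely. Since $O$ is open and nonempty, $Z=0$, a contradiction.

In particular, $L(w,x)>0$ whenever $w\cdot x\ne0$.

**Step 2: the LDM ranks by a margin.** Let $y_1,y_2$ be independent. Choose $w_c$ continuously in $c\in[0,1]$ with $w_c\cdot y_1=c$ and $w_c\cdot y_2=1-c$. The difference $L(w_c,y_1)-L(w_c,y_2)$ changes sign, so it vanishes at some $c\in(0,1)$. For that $c$,
$$q(\sigma y_1/c)=q(\sigma y_2/(1-c))\qquad\text{for all }\sigma>0.$$
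Parallel vectors can be compared through a third vector. Hence
$$q(sy)=\varphi(sN(y))\qquad(s>0,\ y\ne0),$$
where $N(y)>0$, and $\varphi$ is nondecreasing, not identically zero, and satisfies $\varphi(0+)=0$.

Such a $\varphi$ is not invariant under any nontrivial dilation. Therefore $N$ is determined by $\varphi$ and is positively homogeneous. Also, $N(y_1)<N(y_2)$ implies $q(sy_1)<q(sy_2)$ for some $s$. Consequently, whenever $w\cdot y_1=w\cdot y_2=1$,
$$L(w,y_1)>L(w,y_2)\iff N(y_1)<N(y_2). \tag{5}$$
Comparing (5) with (1) shows that $\varphi$ is strictly increasing.

By (F4) and (5), $N\le1$ on the segment between any two independent vectors at which $N=1$. Thus $N$, with $N(0)=0$, is convex.

**Step 3: gradients are poles.** Let $N$ be differentiable at $x$, with $N(x)=1$. Put $a=\nabla N(x)$, so that $a\cdot x=1$. Fix a nonzero $v\in x^\perp$ and $t>0$, and put $w=a+tv$. Let $v'\in x^\perp$ attain $L(w,x)$.

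Suppose $v\cdot z>0$. For small $\varepsilon>0$, the point $y=x+\varepsilon z$ satisfies
$$w\cdot y-N(y)=\varepsilon t\,v\cdot z+o(\varepsilon)>0.$$
By (5), $L(w,y)>L(w,x)=\rho(v',w)$. So $v'$ does not flip $y$, which means $v'\cdot z>0$. Since this holds for every such $z$, the vector $v'$ is a positive multiple of $v$, and
$$L(a+tv,x)=\rho(a+tv,v). \tag{6}$$
Letting $t\to0$ for both $v$ and $-v$ gives $\rho(a,v)=\rho(a,-v)=1/2$. By scaling, $\nabla\log N(x)$ is the pole of $x$ wherever it exists.

Poles are unique by Lemma 7, so the pole of $-x$ is minus the pole of $x$. The locally Lipschitz function $\log N(x)-\log N(-x)$ therefore has zero gradient almost everywhere on the connected set $\mathbb R^d\setminus\{0\}$. It is constant and odd, hence zero. Thus $N$ is a norm.

The subdifferential of $N$ at $x$ is the closed convex hull of the limits of nearby gradients (Rockafellar, 1970, Theorem 25.6). When $N(x)=1$, each such limit is a pole of $x$ by (F1). By uniqueness, every subgradient at $x$ is the pole of $x$.

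**Step 4: the data, for $d\ge3$.** By Lemma 7, we may change coordinates so that $N=|\cdot|$. Let unit vectors $w,v$ make an angle $\alpha\in(0,\pi/2)$. Write $w=(\sin\alpha)x+(\cos\alpha)v$ with $x$ a unit vector orthogonal to $v$.

By (6), $\rho(w,v)=L(w,x)$. By (5), this depends only on $w$ and $\alpha$, so call it $g(w,\alpha)$. Symmetry of $\rho$ gives $g(w,\alpha)=g(v,\alpha)$. Any two unit vectors are joined by a chain of steps of angle $\alpha$, so $g$ depends on $\alpha$ alone. By (F1) and (F2), $\rho$ is the angle divided by $\pi$.

It remains to see that $\rho$ determines the law of the line through $X$. The operator
$$TP(x)=\int_{S^{d-1}}h_v(x)P(v)\,dv$$
multiplies each spherical harmonic of odd degree by a nonzero constant (Groemer, 1996, Section 3.4). It therefore maps the odd polynomials onto themselves. Moreover,
$$\mathbb E[TP(X)\,TQ(X)]=\iint(1-2\rho(v,w))P(v)Q(w)\,dv\,dw.$$
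Every even polynomial on the sphere is a sum of products of two odd ones, as one sees by multiplying it by $\sum_i x_i^2$. So $X/|X|$ has the even moments of the uniform law, and its line is uniform.

**Step 5: the data, for $d=2$.** Parametrize $\{N=1\}$ counterclockwise by $x(s)$, so that the line through $X$ meets the arc from $x(s)$ to $x(s+t)$ with probability $t$ for $0\le t\le1$. Assumption 1 and Step 1 make this a continuous parametrization, and $x(s+1)=-x(s)$.

For the weight defined by $w\cdot y=\det(x(s),y)$, both $x(s+t)$ and $x(s-t)$ have LDM $\min(t,1-t)$. By (5), the function
$$D_t(s)=\det(x(s),x(s+t))$$
satisfies $D_t(s)=D_t(s-t)$. It also has period $1$. It is therefore constant for irrational $t\in(0,1)$, and then for all real $t$ by continuity and antiperiodicity.

By Cramer's rule, the coordinates of $x(s+r)$ in the basis $x(r),x(r+1/2)$ do not depend on $r$. So each shift $x(s)\mapsto x(s+r)$ is a linear map of determinant one. These maps form a compact group that acts transitively on $\{N=1\}$ and preserves the law of the line through $X$. In an invariant inner product they are all the rotations. Thus $N$ is Euclidean and the line is uniform.

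**Step 6: the noise.** In coordinates with $N=|\cdot|$, we have $\mathbb P[-Z\cdot\theta\ge t]=\varphi(1/t)>0$ for all unit $\theta$ and all $t>0$. So $Z$ is unbounded, and the law of $Z\cdot\theta$ does not depend on $\theta$. By the Cramér–Wold theorem, $Z$ is rotation invariant. ∎

## B PROOF OF THEOREM 2

### B.1 LOCAL FORM OF THE LDM

Write points of the sphere as $(\cos\phi)\theta+(\sin\phi)w$ with $\theta\in S_w$. The surface element is $\cos^{d-2}\phi\,d\phi\,d\theta$. For $z\in w^\perp$, the classifiers $h_w$ and $h_{w+z}$ differ when $\phi$ lies between $0$ and $-\arctan(z\cdot\theta)$. On that interval, $h_{w+z}-h_w=2\operatorname{sgn}(z\cdot\theta)$. Since $f$ is positive and uniformly continuous,
$$\rho(w,w+z)=(1+o(1))F_w(z)\quad\text{as }z\to0,\qquad F_w(z)=\int_{S_w}|z\cdot\theta|f(\theta)\,d\theta.$$
The function $F_w$ is the support function of $K_w$, so it is the dual norm of $\|\cdot\|_w$.

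Under Assumption 2, $\rho$ is a continuous metric on the compact sphere. Hence $L(w,u+tw)\to0$ exactly when $|t|/|u|\to0$. In that case the minimizers in (F3) are positive multiples of vectors $w+z$ with $z\to0$ and $z\cdot u=-t$. The minimum of $F_w(z)$ under this constraint is $|t|/\|u\|_w$, which proves (3).

The same coordinates, the identity $2\rho(a,w)=1-\mathbb E[h_a(X)h_w(X)]$ and dominated convergence give, for $a$ not parallel to $w$,
$$\frac{d}{ds}\rho(a,w+sz)\Big|_{s=0}=-z\cdot m(a,w),\qquad m(a,w)=\int_{S_w}\operatorname{sgn}(a\cdot\theta)\,\theta f(\theta)\,d\theta. \tag{7}$$
Since $a\cdot\theta\ne0$ almost everywhere on $S_w$, the point $m(a,w)$ is the unique maximizer of $y\mapsto a\cdot y$ on $K_w$.

**Lemma 8.** *Let $\kappa>\kappa(w,Z)$. Then the projection of $Z$ onto $w^\perp$ is not almost surely zero. For nonzero $u_1,u_2\in w^\perp$ with $\|u_1\|_w>\kappa\|u_2\|_w$,*
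$$\mathbb P[Z\cdot u_1>t]\ge\mathbb P[Z\cdot u_2>t]\qquad\text{for all }t>0.$$

*Proof.* If $Z$ were almost surely parallel to $w$, then $p_\sigma(w,x)$ would not depend on $x$, contrary to (2).

Put $x_i=-u_i+\sigma tw$. By (3), the hypothesis of (2) holds for small $\sigma$. Also,
$$p_\sigma(w,x_i)=\mathbb P[Z\cdot u_i\ge t(1+\sigma Z\cdot w)].$$
Letting $\sigma\to0$ gives $\mathbb P[Z\cdot u_1\ge t]\ge\mathbb P[Z\cdot u_2>t]$. Apply this at $t'>t$ and let $t'\downarrow t$. ∎

### B.2 RIGIDITY

Sufficiency follows from Theorem 1. Suppose that $\kappa(w,Z)=1$ for all unit $w$.

If $\|u_1\|_w=\|u_2\|_w$, apply Lemma 8 to $\pm\lambda u_1$ and $\pm u_2$, let $\lambda\downarrow1$, and then exchange the indices. This shows $Z\cdot u_1\overset d=Z\cdot u_2$. Since $d\ge3$, any two vectors lie in a common hyperplane. Hence
$$Z\cdot u\overset d=N(u)\xi\qquad\text{for all }u\in\mathbb R^d,$$
where $\xi$ is symmetric and not almost surely zero, and $N$ is a positive multiple of $\|\cdot\|_w$ on each $w^\perp$. So $N$ is a norm. If $B$ is its unit ball, each $K_w$ is a dilate of $B\cap w^\perp$.

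Let $N(x)=1$, and let $a$ be a subgradient of $N$ at $x$. For every unit $w\in x^\perp$, the point $x$ maximizes $a$ on $B\cap w^\perp$. Therefore $m(a,w)$ is a multiple of $x$. By (7), $\rho(a,\cdot)$ has zero derivative along every great circle in $x^\perp$. Such a circle joins $w$ to $-w$, so $\rho(a,w)=1/2$. Thus $a$ is a pole of $x$, and $N$ is Euclidean by Lemma 7.

Assumption 2 and the hypothesis on $\kappa$ are preserved by linear changes of coordinates, so we may assume $N=|\cdot|$. Then $Z$ is rotation invariant and each $K_w$ is a ball. The map $f|_{S_w}\mapsto F_w$ is the cosine transform, which is injective on even continuous functions (Groemer, 1996, Section 3.4). So $f$ is constant on each $S_w$, and hence constant.

Finally, a bounded $Z$ gives $p_\sigma(w,x)=0$ for fixed $x$ and small $\sigma$, contrary to (2). ∎

## C PROOF OF THEOREM 3

Write $\|\cdot\|=\|\cdot\|_w$ and $\Delta=\Delta(w^\perp,\|\cdot\|)$.

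**Lower bound.** Let $\kappa>\kappa(w,Z)$, and let $Z'$ be the projection of $Z$ onto $w^\perp$. By Lemma 8 applied to $\pm u_i$, the variable $|Z\cdot u_1|$ stochastically dominates $|Z\cdot u_2|$ whenever $\|u_1\|>\kappa\|u_2\|$. This remains true after conditioning on $Z'\ne0$, which we now do.

Put $\theta=Z'/|Z'|$ and $U(u)=\mathbb E\log|\theta\cdot u|\in[-\infty,\log|u|]$. By Fubini's theorem, $U$ is finite almost everywhere.

Suppose that $U(u_2)$ is finite and $\|u_1\|>\kappa\|u_2\|$. Then $Y_2=\log|Z\cdot u_2|$ is almost surely finite. By domination, so is $Y_1=\log|Z\cdot u_1|$. These variables need not be integrable, so let $T_k$ denote clipping to $[-k,k]$. Domination gives $\mathbb E[T_kY_1-T_kY_2]\ge0$. Moreover,
$$T_kY_1-T_kY_2\le(Y_1-Y_2)_+\le\big(\log|u_1|-\log|\theta\cdot u_2|\big)_+,$$
and the right side is integrable. The reverse Fatou lemma gives
$$U(u_1)-U(u_2)=\mathbb E[Y_1-Y_2]\ge0.$$

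Since $U(su)=U(u)+\log s$ for $s>0$, it follows that $U$ is finite at every $u\neq0$, and that it varies by at most $\log\kappa$ on $\{\|u\|=1\}$. A constant multiple of $\theta$ therefore satisfies (4). Hence $\Delta\le\kappa^*(w)$.

**Upper bound.** Suppose that a noise $Z\in w^\perp$ satisfies
$$Z\cdot u\overset d=G(u)\xi,\qquad c\|u\|\le G(u)\le c\kappa\|u\|\qquad(u\in w^\perp), \tag{8}$$
where $c>0$ and $\xi$ is symmetric with a positive density. Then
$$p_\sigma(w,u+tw)=\mathbb P\Big[\xi\ge\frac{|t|}{\sigma G(u)}\Big]$$
is strictly decreasing in $|t|/G(u)$. By (3), $\kappa(w,Z)\le\kappa$. It suffices to achieve (8) for every $\kappa>\Delta$.

Take $\Theta$ satisfying (4) with a factor smaller than $\kappa$. Applying (4) to a basis shows that $\log|\Theta|$ is integrable. Let $Q$ be an independent random rotation of $w^\perp$, with a bounded density supported near the identity, and put $\theta=Q\Theta/|\Theta|$. Then $\theta$ has a bounded density on $S_w$. If the support of $Q$ is small enough, $U(u)=\mathbb E\log|\theta\cdot u|$ still varies by less than $\log\kappa$ on $\{\|u\|=1\}$.

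Put $G_r(u)=(\mathbb E|\theta\cdot u|^r)^{1/r}$ for $0<r<2$. Jensen's inequality and the bound $e^y\le1+y+y^2/2$ for $y\le0$ give
$$0\le\log G_r(u)-U(u)\le\frac r2\,\mathbb E\log^2|\theta\cdot u|\qquad(|u|=1). \tag{9}$$
The last expectation is bounded uniformly in $u$, because $\theta$ has a bounded density.

By Lévy's representation, $\exp(-G_r(u)^r)$ is the characteristic function of a symmetric $r$-stable vector $Z\in w^\perp$. For small $r$, this vector satisfies (8) with $G=G_r$. ∎

## D PROOF OF THEOREM 4

Let $g$ be standard normal, and put $\lambda=\mathbb E\log|g|=-(\gamma+\log2)/2$. We must show that
$$\log\Delta(\ell_\infty^n)=\tfrac12\log(2n)+\lambda+o(1).$$

Let $\zeta=2\cos\phi$ with $\phi$ uniform on $[0,2\pi]$, so that $\mathbb E\zeta^2=2$. Let $R$ be independent, with density $2r$ on $[0,1]$. Then $\zeta$ and $R\zeta$ have the arcsine and semicircle laws on $[-2,2]$. Their logarithmic potentials are classical (Saff & Totik, 1997). With $\bar a=\max(|a|,2)$,
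$$V(a):=\mathbb E\log|a-\zeta|=\operatorname{arccosh}\frac{\bar a}2,\qquad \mathbb E\log|a-R\zeta|=\frac{a^2}4-\frac12-\int_2^{\bar a}\frac{\sqrt{s^2-4}}2\,ds. \tag{10}$$

### D.1 UPPER BOUND

Let the coordinates of $\Theta$ be independent copies of $\zeta$, and let $\|u\|_\infty=1$. Condition on all coordinates except one with $|u_i|=1$. Since $V\ge0$, we get $\mathbb E\log|\Theta\cdot u|\ge0$.

If $|u|^2\le n/10$, Jensen's inequality gives
$$\mathbb E\log|\Theta\cdot u|\le\tfrac12\log(2n/10)\le\tfrac12\log(2n)+\lambda.$$
Along any sequence with $|u|^2>n/10$, the variables $\Theta\cdot u/(\sqrt2|u|)$ have second moment one, and they converge in law to $g$ by Lindeberg's theorem. Testing against $\max(\log|\cdot|,-M)$ and letting $M\to\infty$ shows that their logarithmic means have upper limit at most $\lambda$. Since $|u|\le\sqrt n$, the upper bound follows.

### D.2 AN EXTREMAL PROPERTY OF THE ARCSINE LAW

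**Lemma 9.** *Let $\xi,\xi'$ be independent copies of a bounded symmetric variable, independent of $R$. Then*
$$\mathbb E\log|\xi-R\xi'|\le\tfrac12\log(\mathbb E\xi^2/2).$$

*Proof.* The case $\xi=0$ is trivial, so scale to $\mathbb E\xi^2=2$. Let $\mu$ be the law of $\xi$ minus the law of $\zeta$. Put
$$\psi(t)=\int\cos(ta)\,d\mu(a),\qquad H(t)=\int_0^ts\psi(s)\,ds,$$
so that $\mathbb E\psi(Rt)=2H(t)/t^2$. We use the kernel
$$k_\varepsilon(x)=\tfrac12\log(x^2+\varepsilon^2)=\log\varepsilon+\int_0^\infty(1-\cos tx)e^{-\varepsilon t}\frac{dt}t.$$
Since $\mu$ is symmetric and has total mass zero,
$$\iint\mathbb Ek_\varepsilon(a-Rb)\,d\mu(a)\,d\mu(b)=-\int_0^\infty\psi(t)\,\mathbb E\psi(Rt)\,e^{-\varepsilon t}\frac{dt}t=-\int_0^\infty(H^2)'\,\frac{e^{-\varepsilon t}}{t^4}\,dt.$$
We have $H=O(t^4)$ at zero and $H=O(t^2)$ at infinity, and $e^{-\varepsilon t}t^{-4}$ is decreasing. Integration by parts shows that the last expression is nonpositive.

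Expand $\mu$, move the two mixed terms to the right, and let $\varepsilon\downarrow0$ by monotone convergence. The term with two arcsine variables tends to $\mathbb EV(R\zeta)=0$. Therefore
$$\mathbb E\log|\xi-R\xi'|\le\mathbb E\log|\xi-R\zeta|+\mathbb EV(R\xi). \tag{11}$$
For $|a|\le2$ we have $\mathbb EV(Ra)=0$. For $|a|>2$,
$$\mathbb EV(Ra)=\int_2^{|a|}\frac{2s}{a^2}\operatorname{arccosh}\frac s2\,ds\le\int_2^{|a|}\frac{\sqrt{s^2-4}}2\,ds,$$
because $2s\le a^2$, and $y\le\sinh y$ for $y\ge0$. By (10), the right side of (11) is at most $\mathbb E\xi^2/4-1/2=0$. ∎

### D.3 LOWER BOUND

We test (4) on a sparse random vector and a dense one. The sparse vector is
$$A=\epsilon e_I-\epsilon'Re_J,$$
where $I,J$ are uniform indices and $\epsilon,\epsilon'$ are fair signs, all independent. Since $\|A\|_\infty=1$ unless $I=J$, we have $\mathbb E\log\|A\|_\infty=O(1/n)$.

For fixed $\delta\in(0,1)$, the dense vector $B$ has independent coordinates uniform on $\{1-\delta\le|t|\le1\}$. Their standard deviation $\tau$ lies in $[1-\delta,1]$.

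We claim that, uniformly over Euclidean unit vectors $\theta$,
$$\mathbb E\log|\theta\cdot B|-\mathbb E\log|\theta\cdot A|\ge\tfrac12\log(2n)+\lambda+\log\tau-o(1). \tag{12}$$
If $\Theta$ satisfies (4), then $\mathbb E\log|\Theta\cdot B|\le\log\kappa$ and $\mathbb E\log|\Theta\cdot A|\ge-O(1/n)$. So averaging (12) over $\theta=\Theta/|\Theta|$, and then letting $n\to\infty$ and $\delta\to0$, proves the lower bound.

To prove (12), we use the following theorem. If independent variables have densities at most $M$, then any linear combination with a unit coefficient vector has density at most $\sqrt2M$ (Rudelson & Vershynin, 2015, Theorem 1.2). It gives $\mathbb E\log|\theta\cdot B|\ge\log\eta$ for some $\eta=\eta(\delta)\in(0,1)$.

Call an index *small* if $|\theta_i|\le n^{-1/4}$. There are $m\ge n-\sqrt n$ small indices. Let $\theta'$ be the restriction of $\theta$ to them, and put $s=|\theta'|$.

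Given that $I$ and $J$ are both small, Lemma 9 bounds the mean of $\log|\theta\cdot A|$ by $\frac12\log(s^2/(2m))$. The complementary event has probability $O(n^{-1/2})$, and $|\theta\cdot A|\le2$ always. Hence
$$\mathbb E\log|\theta\cdot A|\le\log\max(s,\eta)-\tfrac12\log(2n)+o(1). \tag{13}$$
If $s\le\eta$, this proves (12), since $\lambda+\log\tau<0$.

If $s>\eta$, put $Y=\theta'\cdot B/(\tau s)$. The density bound and the Berry–Esseen theorem give, uniformly in $\theta$, $t\in\mathbb R$ and $r>0$,
$$\mathbb P[|Y+t|\le r]\le\min\{C_\delta r,\ \mathbb P[|g|\le r]+o(1)\}.$$
Here we used that a centered interval has the largest Gaussian measure among intervals of its length. Insert this bound in
$$\mathbb E\log|Y+t|=\int_0^\infty\big(\mathbf 1[r>1]-\mathbb P[|Y+t|\le r]\big)\frac{dr}r.$$
The integrand is at least $-C_\delta$ for $r\le1$ and is nonnegative for $r>1$. Fatou's lemma gives $\inf_t\mathbb E\log|Y+t|\ge\lambda-o(1)$. Conditioning on the remaining coordinates of $B$ yields
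$$\mathbb E\log|\theta\cdot B|\ge\log(\tau s)+\lambda-o(1).$$
Together with (13), this proves (12). ∎

## E PROOFS OF COROLLARY 5 AND PROPOSITION 6

*Proof of Corollary 5.* Put $n=d-1$. Every full-dimensional origin-symmetric zonoid in $w^\perp$ is, up to scale, a limit of bodies $K_w$. To see this, approximate its generating measure by a continuous positive even function on $S_w$, and extend that function to one of the same kind on $S^{d-1}$. Also, changing a norm by a factor $\beta$ changes $\Delta$ by at most that factor. By Theorem 3, the supremum of $\kappa^*(w)$ over distributions is therefore the supremum of $\Delta$ over spaces whose unit ball is a zonoid.

1. Every three-dimensional normed space embeds in $L_0$ (Kalton et al., 2007, Corollary 4.3), and hence so does every two-dimensional one. Thus $\Delta=1$ for $n\le3$.

2. The unit ball of $\ell_4^n$ is a zonoid, since $\ell_{4/3}^n$ embeds isometrically in $L_1$. For $n\ge4$, the space $\ell_4^n$ does not embed in $L_0$ (Koldobsky, 2009, Section 3, with Orlicz function $t^4$). The origin-symmetric star bodies that embed in $L_0$ are closed under uniform convergence of radial functions (Kalton et al., 2007, Section 5). The smoothed functions $e^{U}$ in Appendix C are continuous by (9), so they are gauges of such bodies. If $\Delta(\ell_4^n)$ were $1$, multiples of them would converge uniformly on the sphere to $\|\cdot\|_4$, a contradiction.

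3. By John's theorem, some Euclidean norm $G$ is within a factor $\sqrt n$ of $\|\cdot\|_w$. The Gaussian vector in $w^\perp$ with $\operatorname{Var}(Z\cdot u)=G(u)^2$ satisfies (8). The lower bound follows from Theorem 4, since the cube is a zonoid. ∎

*Proof of Proposition 6.* We first note two properties of the multi-class LDM.

It is positive at any $x$ in the interior of a class region $c$. Indeed, a hypothesis that flips $x$ predicts $c$ on a convex cone that excludes $x$. It therefore disagrees with $h_W$ on at least half of a fixed small spherical cap centered at $x/|x|$.

It tends to zero as $x$ approaches a nonzero point at which the top score is tied. Indeed, a vanishing change of $W$ then flips $x$, and $\rho(\cdot,W)$ is continuous at $W$.

By linear independence, choose $u\ne0$ at which exactly classes $1,2$ share the top score, and $u'\ne0$ at which exactly classes $1,2,3$ do. Put $\pi_c(x)=\mathbb P[h_{W+\sigma Z}(x)=c]$. Since $Z$ has a density, $\pi_c$ is continuous at every $x\ne0$. For all small $\sigma$ we have $\pi_1(u)+\pi_2(u)>0.8$, so $\pi_i(u)>0.4$ for some $i\le2$. Also, $\pi_j(u')\le1/3$ for some $j\le3$.

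Fix $\kappa$ and $\varepsilon$. Take $x_2$ in the interior of class $j$, close enough to $u'$ that
$$0<L(W,x_2)<\varepsilon\qquad\text{and}\qquad p_\sigma(W,x_2)>0.6.$$
Then take $x_1$ in the interior of class $i$, close enough to $u$ that
$$\kappa L(W,x_1)<L(W,x_2)\qquad\text{and}\qquad p_\sigma(W,x_1)<0.6.$$
This violates (2) for every $\kappa$ and $\varepsilon$. ∎
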